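\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\fav}{\mathtt{top}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Short Proof of the Group-Fair Distortion Bounds\\ for Metric Facility Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit metric facility assignment when the agents belong to $k\geq2$ hidden groups, each with at least two members, and an agent's cost includes an $\alpha$-fraction of the average distance traveled by the rest of its group. Voudouris (2026) bounded the distortion of deterministic algorithms for the Max-of-Sum and Sum-of-Max objectives, given either the whole metric or only the agents' rankings and the distances between facilities. We derive all four of his upper bounds and all eight of his lower bounds from two short lemmas. The first compares the objective with a function that ignores the groups. The second shows that, in both one-sided matching and clustering, an adversary can force the same two distance vectors, after which it only has to choose the groups. One further inequality closes the gap that was left for Sum-of-Max. For these two problems, with no limit on the number of agents or on running time, the best deterministic distortion is exactly $(k-1)(1+\alpha)+1$ with full information and $2(k-1)(1+\alpha)+3$ with ordinal information.

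\medskip\noindent
{\bf Keywords:} Metric distortion; Group fairness; Matching; Clustering
\end{abstract}

\section{Introduction}\label{sec:intro}

We work in the model of \citet{V26}. A set $N$ of $n$ \emph{agents} and a set $A$ of $m$ \emph{facilities} occupy points, not necessarily distinct, of a metric space with distance $d$. A hidden partition $G$ divides $N$ into $k\geq2$ \emph{groups}, where group $g$ has $n_g\geq2$ members. An \emph{assignment} $X=(x_i)_{i\in N}$ sends agent $i$ to facility $x_i$. It must obey known constraints, such as capacities, which do not depend on where the agents are (apart from the nearest-center rule below). Two cases are of special interest:
\begin{itemize}
\item {\bf One-sided matching:} $m=n$, and every facility receives exactly one agent.
\item {\bf Clustering:} a given number $\lambda<m$ of facilities are opened as centers, and every agent goes to a nearest center.
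\end{itemize}

\medskip\noindent
{\bf Individual cost and social objectives.}
All costs depend on $X$ only through its \emph{distance vector} $v(X)=(d(i,x_i))_{i\in N}$, so we define them for arbitrary vectors $v\in\mathbb{R}^N_{\geq0}$. Given the \emph{affinity} $\alpha\in[0,1]$, a member $i$ of group $g$ pays
\[
\cost_i(v)=v_i+\frac{\alpha}{n_g-1}\sum_{j\in g\setminus\{i\}}v_j .
\]
The social cost $\cost(v)$ is one of
\[
\text{Max-of-Sum}(v)=\max_{g\in G}\sum_{i\in g}\cost_i(v),
\qquad
\text{Sum-of-Max}(v)=\sum_{g\in G}\max_{i\in g}\cost_i(v).
\]
We abbreviate $\cost(v(X))$ to $\cost(X)$.

\medskip\noindent
{\bf Types of information and distortion.}
Throughout, algorithms are deterministic and do not see $G$. A \emph{full-information} algorithm is given $d$. An \emph{ordinal-information} algorithm is given the distances between facilities and, for each agent, a ranking of the facilities by nondecreasing distance, with ties in any order. For fixed $k$ and $\alpha$, the \emph{distortion} of an algorithm is the supremum of $\cost(W)/\min_X\cost(X)$ over instances of all sizes, where $W$ is its output and $X$ ranges over the feasible assignments.

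For a function $h$ of the distance vector, an algorithm is \emph{$\rho$-approximate for $h$} if its output always satisfies $h(v(W))\leq\rho\, h(v(X))$ for every feasible $X$. The problems SUM and MAX correspond to $h(v)=\sum_i v_i$ and $h(v)=\max_i v_i$.

\subsection{Our Contribution}

The main result of \citet[Theorems 2.2--2.7 and 3.2--3.7]{V26} is a collection of four upper bounds and eight lower bounds. We prove all of them, in the form shown in Table~\ref{tab:results}. Two come out stronger when $\alpha>0$ or when the problem is clustering, respectively: for Sum-of-Max with ordinal information, the earlier upper bound was $(1+\alpha)(2\rho k+1)$, and the earlier clustering lower bound was $2(k-1)(1+\alpha)+2$.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
 & & Full information & Ordinal information\\
\hline
Max-of-Sum & upper, via SUM & $\rho k$ & $2\rho k+1$\\
 & lower & $k$ & $2k+1$\\
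\hline
Sum-of-Max & upper, via MAX & $(1+\alpha)\rho k$ & $2(1+\alpha)\rho k+1$\\
 & lower & $(k-1)(1+\alpha)+1$ & $2(k-1)(1+\alpha)+3$\\
\hline
\end{tabular}
\caption{The upper bounds hold for every facility assignment problem, given a $\rho$-approximate algorithm for SUM or MAX. The lower bounds hold for every deterministic algorithm, for matching and for clustering, already on a line.}
\label{tab:results}
\end{table}

The original proof treats the twelve bounds one at a time, and each of its four clustering bounds splits into two cases with separate groups and cost calculations. We instead separate the geometry from the groups. The geometry is handled once for upper bounds (Lemma~\ref{lem:upper}) and once for lower bounds (Lemma~\ref{lem:lower}). The second lemma uses a distant facility to make clustering produce exactly the same distance vectors as matching, which removes both the case analysis and the need to treat the two problems separately. Each objective then needs just one two-sided inequality and one partition of the agents.

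The table is fully proved by the end of Section~\ref{sec:som-basic}. Section~\ref{sec:som-exact} adds a result that, to our knowledge, is new: the Sum-of-Max lower bounds are exactly tight. They are attained by optimizing as though all agents formed a single group, which for matching takes polynomial time.

\subsection{Related Work}

Distortion was introduced by \citet{PR06}; see \citet{AFSV21} for a survey. Objectives that nest an average and a maximum over groups were proposed for distributed metric voting by \citet{AFV22}. \citet{AAJV25} studied them for single-winner voting with hidden groups, and obtained tight bounds of $k$ and $2k+1$ for Avg-of-Max with groups of arbitrary sizes.

Several of our ingredients come from earlier work. Moving every agent to its favorite facility, and analyzing this step through monotonicity and subadditivity, is the reduction of \citet{AZ21}; we include its short proof. The algorithms behind Table~\ref{tab:results}, and the comparison of the two objectives with SUM and MAX, are those of \citet{V26}. Losing a factor equal to the number of groups is also familiar from socially fair clustering \citep{ABV21,GSV21}.

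For the lower bounds, our matching instance and our two partitions follow the matching constructions of \citet{V26}. Our clustering instance is the two-alternative instance of \citet[Theorem 3.5]{AAJV25} with a distant facility added. Both papers shift agents by half the distance between two facilities to obtain ordinal bounds. What we add is a single statement that serves all eight lower bounds. Finally, the function minimized in Section~\ref{sec:som-exact} is a cent-dian objective in the sense of \citet{H78}, that is, a convex combination of maximum and total distance.

\section{Two Lemmas for Both Objectives}\label{sec:tools}

Inequalities between vectors are coordinatewise, and $\one_S$ is the indicator vector of $S\subseteq N$. Both objectives are built by taking sums and maxima of linear functions with nonnegative coefficients. Hence both are \emph{monotone} and \emph{sublinear}: for nonnegative vectors $u,v$ and $t\geq0$,
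\[
u\leq v\ \Rightarrow\ \cost(u)\leq\cost(v),\qquad
\cost(u+v)\leq\cost(u)+\cost(v),\qquad
\cost(tv)=t\,\cost(v).
\]

\subsection{Upper Bounds}

Any full-information algorithm $\mathcal{B}$ yields an ordinal-information algorithm \textsc{MiniTop}$(\mathcal{B})$, as follows. Place each agent $i$ at its first-ranked facility $\fav(i)$, and run $\mathcal{B}$ on this \emph{proxy instance}, all of whose distances are known. Return the resulting assignment, except that in clustering each agent is redirected to its highest-ranked open center.

\begin{lemma}\label{lem:upper}
Suppose that $h(v)\leq\cost(v)\leq\kappa\, h(v)$ for all vectors $v\geq 0$ and all partitions into $k$ groups, where $h$ does not depend on the partition. If $\mathcal{B}$ is $\rho$-approximate for $h$, then $\mathcal{B}$ has distortion at most $\rho\kappa$, and \textsc{MiniTop}$(\mathcal{B})$ has distortion at most $2\rho\kappa+1$.
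\end{lemma}

\begin{proof}
Let $O$ be an optimal assignment. The output $W$ of $\mathcal{B}$ satisfies
\[
\cost(W)\leq\kappa\,h(v(W))\leq\rho\kappa\,h(v(O))\leq\rho\kappa\,\cost(O).
\]

Now let $W$ be the output of $\mathcal{B}$ on the proxy instance, and write $\hat v(X)=(d(\fav(i),x_i))_{i\in N}$. The bound just proved, applied to that instance, gives $\cost(\hat v(W))\leq\rho\kappa\,\cost(\hat v(O))$. Since $d(i,\fav(i))\leq d(i,o_i)$, the triangle inequality gives $v(W)\leq v(O)+\hat v(W)$ and $\hat v(O)\leq2v(O)$. Therefore
\[
\cost(W)\leq\cost(O)+\rho\kappa\,\cost(\hat v(O))\leq(1+2\rho\kappa)\,\cost(O).
\]
In clustering, $O$ must first be made feasible for the proxy instance, and $W$ for the true one, by sending agents to nearest open centers. This can only decrease $\hat v(O)$ and $v(W)$, so the inequalities remain valid.
\end{proof}

\subsection{Lower Bounds}

An algorithm with infinite distortion meets every lower bound, so we only need to consider the others. The next lemma says that such an algorithm can be made to displace one set of agents when it could have displaced a different set instead.

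\begin{lemma}\label{lem:lower}
Fix a matching or clustering algorithm with finite distortion for one of the two objectives, and integers $s\geq k$ and $n>2s$. Among $n$ agents there are disjoint sets $S,T$ of size $s$ with the following properties.
\begin{enumerate}
\item[(a)] For some placement of agents and facilities on a line, the output $W$ and a feasible assignment $O$ satisfy
\[
v(W)=\one_S,\qquad v(O)=\one_T .
\]
\item[(b)] If the algorithm is ordinal, then for every $R\subseteq S$ there is such a placement with
\[
v(W)=\one_S+\tfrac12\one_{T\cup R},\qquad v(O)=\tfrac12\one_{T\cup R}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For matching, put all agents and $n-s$ facilities at $0$, and put $s$ facilities at $1$. Let $S$ be the set of agents that $W$ sends to $1$, and let $T$ be any $s$ other agents. The matching $O$ sends $T$ to $1$ instead.

For clustering, let $D$ be the distortion and $L=2nD+2$. Take $\lambda=2$ and facilities at $0$, $1$ and $L$, with $s$, $s$ and $n-2s$ agents on them, respectively. Whatever the groups are, leaving $L$ closed costs at least $L-1>2nD$, while opening it costs at most $2n$, as each agent then pays at most $2$. So $W$ opens $L$ and exactly one of $0$ and $1$. Let $S$ be the agents at the closed facility, and $T$ the agents at the other point of $\{0,1\}$. The clustering $O$ closes the facility of $T$ instead.

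In both problems, $W$ sends the agents of $S$ from one endpoint of $[0,1]$ to the other, and serves everyone else at distance $0$. The assignment $O$ does the same with $T$. This proves (a).

(b) Move the agents of $T$ to the midpoint $1/2$, and move the agents of $R$ half a unit away from the midpoint. Nobody crosses the midpoint, and in clustering $L$ is still the farthest facility from every moved agent. All rankings thus remain valid, so the output is still $W$, and $O$ is still feasible. An agent of $T$ is now at distance $1/2$ in both assignments. An agent of $R$ is at distance $3/2$ in $W$ and $1/2$ in $O$. No other distance changes.
\end{proof}

Because the algorithm never sees the groups, we may choose them after $S$ and $T$ are known.

\section{Max-of-Sum}\label{sec:mos}

In the total cost of a group $g$, each $v_i$ with $i\in g$ appears once with weight $1$ and $n_g-1$ times with weight $\alpha/(n_g-1)$. Thus
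\begin{equation}\label{eq:mos}
\cost(v)=(1+\alpha)\max_{g\in G}\sum_{i\in g}v_i .
\end{equation}

\begin{theorem}\label{thm:mos-upper}
If $\mathcal{B}$ is $\rho$-approximate for SUM, then for Max-of-Sum the distortion of $\mathcal{B}$ is at most $\rho k$, and that of \textsc{MiniTop}$(\mathcal{B})$ is at most $2\rho k+1$.
\end{theorem}

\begin{proof}
The largest of $k$ nonnegative numbers lies between their mean and their sum. By \eqref{eq:mos}, Lemma~\ref{lem:upper} therefore applies with $h(v)=\frac{1+\alpha}{k}\sum_i v_i$ and $\kappa=k$.
\end{proof}

For the lower bound, we concentrate $S$ in one group and spread $T$ over all groups.

\begin{theorem}\label{thm:mos-lower}
For Max-of-Sum, every matching or clustering algorithm has distortion at least $k$ with full information, and at least $2k+1$ with ordinal information.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lower} with $s=k$, $n=k(k+1)$ and $R=\varnothing$. Form $k$ groups of size $k+1$, each with exactly one agent of $T$, so that one group contains all of $S$. By \eqref{eq:mos}, the ratio $\cost(W)/\cost(O)$ is $k$ in case (a), and $(k+\frac12)/\frac12=2k+1$ in case (b).
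\end{proof}

\section{Sum-of-Max}\label{sec:som}

In this section we write $\gamma=(k-1)(1+\alpha)+1$.

\subsection{Upper and Lower Bounds}\label{sec:som-basic}

\begin{theorem}\label{thm:som-upper}
If $\mathcal{B}$ is $\rho$-approximate for MAX, then for Sum-of-Max the distortion of $\mathcal{B}$ is at most $(1+\alpha)\rho k$, and that of \textsc{MiniTop}$(\mathcal{B})$ is at most $2(1+\alpha)\rho k+1$.
\end{theorem}

\begin{proof}
Let $h(v)=\max_i v_i$. Some agent pays at least $h(v)$, and no agent pays more than $(1+\alpha)h(v)$. Hence Lemma~\ref{lem:upper} applies with $\kappa=(1+\alpha)k$.
\end{proof}

For the lower bound the roles are reversed: we spread $S$ and concentrate $T$.

\begin{theorem}\label{thm:som-lower}
For Sum-of-Max, every matching or clustering algorithm has distortion at least $\gamma$ with full information, and at least $2\gamma+1$ with ordinal information.
\end{theorem}

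\begin{proof}
Apply Lemma~\ref{lem:lower} with $s=2k-1$, a large $n$, and $R=\{r\}$ for some $r\in S$. Split $S\setminus\{r\}$ into $k-1$ groups of two, and put all remaining agents, including $r$ and $T$, into a last group.

In both cases of the lemma, the pairs together contribute $(k-1)(1+\alpha)=\gamma-1$ to $\cost(W)$ and nothing to $\cost(O)$. In the last group at most $2k$ distances are nonzero, and none exceeds $3/2$, so the affinity terms vanish as $n\to\infty$. The contribution of this group thus tends to its largest distance. In case (a), this is $1$ under both $W$ and $O$. In case (b), it is $3/2$ under $W$ and $1/2$ under $O$. The ratio $\cost(W)/\cost(O)$ therefore tends to $\gamma$ and to $(\gamma+\frac12)/\frac12=2\gamma+1$, respectively.
\end{proof}

\subsection{Closing the Gap}\label{sec:som-exact}

To match Theorem~\ref{thm:som-lower}, we use Lemma~\ref{lem:upper} with a better function $h$. Let
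\[
H(v)=(1-\beta)\max_{i\in N}v_i+\beta\sum_{i\in N}v_i,
\qquad\text{where }\beta=\frac{\alpha}{n-1}.
\]
This is what Sum-of-Max would be if $N$ were a single group.

\begin{lemma}\label{lem:centdian}
For Sum-of-Max and any partition into $k$ groups, $H(v)\leq\cost(v)\leq\gamma\,H(v)$ for all $v\geq0$.
\end{lemma}

\begin{proof}
Let $M=v_i$ be a largest entry of $v$. Let $\mu$ and $\mu_g$ be the averages of $v$ over $N\setminus\{i\}$ and $g\setminus\{i\}$, so that $H(v)=M+\alpha\mu$. Since $\mu$ is a weighted average of the $k$ numbers $\mu_g\in[0,M]$, one of them is at least $\mu$ and one is at most $\mu$. Hence
\begin{equation}\label{eq:means}
\mu\leq\sum_{g\in G}\mu_g\leq\mu+(k-1)M .
\end{equation}

A member $j$ of $g$ pays $(1-\frac{\alpha}{n_g-1})v_j$ plus a term common to the whole group, so a member with the largest $v_j$ pays the most. The group containing $i$ therefore contributes exactly $M+\alpha\mu_g$. Any other group contributes at least $\mu_g\geq\alpha\mu_g$. It contributes at most $M+\alpha\mu_g$, because deleting a largest entry does not raise an average. Summing over the groups,
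\[
M+\alpha\sum_{g\in G}\mu_g\leq\cost(v)\leq kM+\alpha\sum_{g\in G}\mu_g .
\]
By \eqref{eq:means}, the left side is at least $H(v)$, and the right side is at most $H(v)+(k-1)(1+\alpha)M$. As $M\leq H(v)$, the latter is at most $\gamma H(v)$.
\end{proof}

\begin{theorem}\label{thm:som-exact}
If $\mathcal{B}$ is $\rho$-approximate for $H$, then for Sum-of-Max the distortion of $\mathcal{B}$ is at most $\rho\gamma$, and that of \textsc{MiniTop}$(\mathcal{B})$ is at most $2\rho\gamma+1$. For matching and for clustering, with unrestricted running time, the best possible distortion is exactly $\gamma$ with full information and exactly $2\gamma+1$ with ordinal information. For matching, both values are attained in polynomial time.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemmas~\ref{lem:upper} and~\ref{lem:centdian}. Exhaustive search gives $\rho=1$, and the bounds then meet those of Theorem~\ref{thm:som-lower}.

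For matching, try each of the at most $n^2$ agent--facility distances as a threshold. Compute a minimum-weight perfect matching, if there is one, using only pairs within the threshold, and keep the matching with the smallest $H$. When the threshold equals the largest distance in an $H$-optimal matching, the computed matching has no larger maximum and no larger sum, so it is $H$-optimal too.
\end{proof}

\section{Conclusion}

For deterministic matching and clustering algorithms with unrestricted running time, the two objectives have answers of the same form. Not knowing the groups costs a factor $\kappa$, where $\kappa=k$ for Max-of-Sum and $\kappa=(k-1)(1+\alpha)+1$ for Sum-of-Max. Having only ordinal information raises this to $2\kappa+1$. In both cases, it is optimal to treat the agents as one group, and to place them at their favorite facilities when their positions are unknown.

Two questions remain. Our adversary chooses the groups after seeing the output, so the lower bounds do not cover randomized algorithms, and it is natural to ask how much randomization helps. It would also be interesting to determine the best distortion that is achievable for clustering in polynomial time.

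\end{document}
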